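# A short self-contained proof of the odd-$K_5$ theorem for the cycle relaxation of the cut polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a weight function with no zero entries over the metric polytope of a graph. Michini proved that every optimal vertex is integral if the graph, signed according to the weights, has no odd-$K_5$ minor. Her proof combines an induction on the cycle inequalities with Guenin's characterization of weakly bipartite graphs, whose standard proofs rest on Lehman's theorem. We give a short proof that assumes only elementary linear algebra and polyhedral theory. One symmetric difference replaces the induction and its case analysis. The remaining integrality statement is proved in full, by a shortened form of the arguments of Lehman, Guenin and Schrijver.

**Keywords:** metric polytope; cut polytope; signed graph; odd minor; weakly bipartite graph.

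## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph. For $U\subseteq V$, let $\delta(U)$ be the cut formed by the edges between $U$ and $V\setminus U$. For $z\in\mathbb R^E$ and $T\subseteq E$, write $z(T)=\sum_{e\in T}z_e$. The *metric polytope* $\mathrm{MET}(G)$ is the solution set of

$$z(D)-z(C\setminus D)\le |D|-1\qquad C\text{ a cycle},\ D\subseteq C,\ |D|\text{ odd},\tag{1}$$

$$0\le z_e\le 1\qquad e\in E.\tag{2}$$

Its integral points are the incidence vectors of cuts. Hence, for $w\in\mathbb R^E$, the linear program

$$\min\{w^Tz: z\in \mathrm{MET}(G)\}\tag{MET}$$

is a relaxation of the problem of finding a cut of least weight. It is called the *cycle relaxation*.

Barahona and Mahjoub [1] showed that $\mathrm{MET}(G)$ is integral exactly when $G$ has no $K_5$ minor. Michini [8] showed that a weaker condition suffices once the signs of the weights are taken into account. Let $E^-(w)=\{e\in E:w_e<0\}$. Our goal is a simple proof of her main theorem. Signed graphs and their minors are defined in Section 2.

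**Theorem 1** (Michini [8]). *Let $w\in\mathbb R^E$ have no zero entry. If $(G,E^-(w))$ has no odd-$K_5$ minor, then every optimal vertex of* (MET) *is integral.*

Nonzero weights are also a standing assumption in [8]. The assumption cannot be dropped, as $G=K_5$ and $w=0$ show. The converse established in [8] follows from the same argument.

**Proposition 1.** *If $(G,\Sigma)$ has an odd-$K_5$ minor, then there is a vector $w$ with no zero entry and $E^-(w)=\Sigma$ for which the optimum of* (MET) *is unique and fractional.*

As in [8], we pass to the *covering polyhedron* of a signed graph,

$$Q(G,\Sigma)=\{x\in\mathbb R^E_+ : x(C)\ge 1\text{ for every odd cycle } C\text{ of }(G,\Sigma)\}.$$

Let $\theta$ be the affine involution of $\mathbb R^E$ that replaces $z_e$ by $1-z_e$ for $e\in\Sigma$ and fixes the other coordinates. Theorem 1 follows from the next two statements, and we prove both.

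**Theorem 2** (Michini [8]). *Let $w$ have no zero entry and let $\Sigma=E^-(w)$. Then $z$ is optimal for* (MET) *if and only if $\theta(z)$ minimizes $\sum_e|w_e|x_e$ over $Q(G,\Sigma)$.*

**Theorem 3** (Guenin [5]). *If a signed graph has no odd-$K_5$ minor, then its covering polyhedron is integral.*

We now describe the earlier work and what we take from it. Poljak [10] proved Theorem 2 for $\Sigma=E$ by duality. Michini's proof of the general case combines a violated inequality with one tight cycle at a time. It uses an induction and a parity case analysis of how the two cycles overlap. We keep her idea of using tight cycles, but we add all of them at once modulo 2, so that the overlaps play no role. A reduction in the same spirit for multicuts appears in [6]. Weller [13] obtained the odd-$K_5$ characterization for the closely related triplet relaxation of binary graphical models.

Theorem 3 is quoted without proof in [8]. The shortest earlier proof we know is due to Schrijver [11]. Like Guenin's, it starts from Lehman's structure theorem for minimally nonideal clutters [7]. Geelen and Guenin [4] prove a stronger packing theorem by a longer argument.

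Our proof of Theorem 3 keeps the outline of Lehman and Schrijver. The dimension count and the use of neighbouring vertices come from the proofs of Lehman's theorem [7, 9, 12]. The double count is a standard form of the de Bruijn–Erdős argument [3], and the commutation of two matrices goes back to Bridges and Ryser [2]. Symmetric differences of three cycles, and the configuration of three cycles and three signatures, come from [5, 11]. Lemma 2 and its proof are a variant of Schrijver's lemma on odd-$K_4$ minors.

Within this outline there are two savings. First, we use parity inside Lehman's argument, where it gives regularity directly, so degenerate projective planes need not be identified and then excluded. Second, we do not classify the odd cycles contained in a union of two tight cycles, or the covers contained in a union of two signatures. The disjointness and connectivity needed to build the minor both follow from the nonsingularity of one matrix. Table 1 summarizes the comparison.

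**Table 1: The earlier route to Theorem 1 and the present one**

| Step | Earlier route | This paper |
|---|---|---|
| Passing to the covering polyhedron | Induction with parity cases [8] | One symmetric difference (Lemma 1) |
| Structure of a minimal counterexample | Lehman's theorem for all clutters [7] | Counting and parity (Claims 1–3) |
| Disjointness and connectivity | Two classification statements [11] | Nonsingularity (Claims 4 and 5) |
| Extracting the minor | Schrijver's lemma [11] | A variant of it (Lemma 2) |

Section 2 collects the elementary facts we need, and Section 3 gives two examples. In Section 4 we prove Theorem 2 and deduce Theorem 1 and Proposition 1. In Section 5, which does not depend on Section 4, we prove Theorem 3.

## 2 Preliminaries on signed graphs

A *signed graph* $(G,\Sigma)$ consists of a graph, in which we allow loops and parallel edges, and a set $\Sigma$ of *negative* edges. The other edges are *positive*. An edge set $T$ is *odd* if $|T\cap\Sigma|$ is odd, and *Eulerian* if every node has even degree in $T$. We identify cycles with their edge sets and write $\chi^T$ for the incidence vector of $T$.

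*Switching* at a node set $U$ (also called a signature-exchange) replaces $\Sigma$ by $\Sigma\triangle\delta(U)$. We call the sets $\Sigma\triangle\delta(U)$ the *signatures* of $(G,\Sigma)$. Switching does not change which Eulerian sets are odd. In particular, every signature meets every odd cycle in an odd number of edges.

A *minor* is obtained by switching, deleting edges or isolated nodes, and contracting positive edges that are not loops. An *odd-$K_5$* is a $K_5$ with all edges negative.

Let $Q=Q(G,\Sigma)$. An odd cycle $C$ is *tight* at $x\in Q$ if $x(C)=1$. A point $x\in Q$ is *minimal* if no other point $y\in Q$ satisfies $y\le x$. The recession cone of $Q$ is $\mathbb R^E_+$. Thus the vertices of $Q$ are minimal, and every point of $Q$ dominates a convex combination of vertices. We use three further standard facts.

**(F1)** *If $x\in Q$ and $T$ is odd and Eulerian, then $x(T)\ge1$.* Indeed, $T$ is an edge-disjoint union of cycles, and one of them is odd.

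**(F2)** *Every integral vertex $y$ of $Q$ is the incidence vector of a signature.* The edges with $y_e=0$ contain no odd cycle. Switch so that a maximal forest of these edges is positive. Then all of them are positive, so the resulting signature $B$ satisfies $\chi^B\le y$. As $\chi^B\in Q$ and $y$ is minimal, $y=\chi^B$.

**(F3)** *Deleting an edge $e$ replaces $Q$ by its projection onto the other coordinates. Contracting $e$ replaces $Q$ by its face $x_e=0$.* For deletion, setting $x_e=1$ satisfies all constraints that involve $e$. For contraction, an odd cycle of $G/e$ is an odd cycle of $G$, possibly after adding $e$. Conversely, if $C$ is an odd cycle of $G$, then $C\setminus\{e\}$ is odd and Eulerian in $G/e$, and (F1) applies.

## 3 Examples

The first example shows why we work with minimal points.

**Example 1.** *Let $G$ be a triangle and $\Sigma=\emptyset$. Then $\theta$ is the identity and $Q=\mathbb R^3_+$. The point $(1,0,0)$ lies in $Q$ but violates (1). The only minimal point of $Q$ is the origin, which does lie in $\mathrm{MET}(G)$.*

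The second is used for Proposition 1. It also displays the structure that we find in Section 5.

**Example 2.** *In an odd-$K_5$, the signatures are the complements of cuts, so each has at least four edges. The point $\frac13\mathbf 1\in Q$ has coordinate sum $10/3<4$. By (F2), $Q$ is not integral. The cycles tight at this point are the ten triangles $C_1,\dots,C_{10}$. Adding to $C_i$ the edge between the two remaining nodes gives a signature $B_i$, which meets $C_i$ three times and every other triangle once.*

## 4 Optimizing over the metric polytope

The passage from $\mathrm{MET}(G)$ to $Q=Q(G,\Sigma)$ rests on one lemma.

**Lemma 1.** *The set $\theta(\mathrm{MET}(G))$ is contained in $Q$ and contains every minimal point of $Q$.*

*Proof.* Let $x=\theta(z)$. Given a cycle $C$ and $D\subseteq C$ with $|D|$ odd, put $F=D\triangle(C\cap\Sigma)$. Inequality (1) says that $z(C\setminus D)+\sum_{e\in D}(1-z_e)\ge1$, that is,

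$$x(C\setminus F)+\sum_{e\in F}(1-x_e)\ge 1.\tag{3}$$

For an odd cycle $C$ and $D=C\cap\Sigma$, this reads $x(C)\ge1$. The first assertion follows.

Now let $x$ be a minimal point of $Q$. Every edge $e$ with $x_e>0$ lies on a tight odd cycle $C_e$, since otherwise $x_e$ could be decreased. In particular $0\le x\le\mathbf 1$, which gives (2).

Inequality (3) is then clear if $x_e=0$ for some $e\in F$. Otherwise, let $T$ be the symmetric difference of $C$ and all the cycles $C_e$, $e\in F$. The set $T$ is Eulerian, and it is odd because

$$|T\cap\Sigma|\equiv|C\cap\Sigma|+|F|\equiv|D|\equiv1\pmod 2.$$

It is also the symmetric difference of $C\setminus F$ and the sets $C_e\setminus\{e\}$, $e\in F$. By (F1) and $x\ge0$,

$$1\le x(T)\le x(C\setminus F)+\sum_{e\in F}x(C_e\setminus\{e\})=x(C\setminus F)+\sum_{e\in F}(1-x_e).\qquad\square$$

*Proof of Theorem 2.* For $x=\theta(z)$ we have $w^Tz=w(\Sigma)+\sum_e|w_e|x_e$. Since all $|w_e|$ are positive, this function attains its minimum over $Q$, and only at minimal points. By Lemma 1, it has the same minimizers over $Q$ as over $\theta(\mathrm{MET}(G))$. □

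*Proof of Theorem 1.* By Theorem 2, $\theta$ maps the optimal face of (MET) onto a face of $Q(G,E^-(w))$. Thus it maps an optimal vertex $z$ to a vertex of that polyhedron, which is integral by Theorem 3. Hence $z$ is integral. □

*Proof of Proposition 1.* Faces and coordinate projections of an integral polyhedron are integral. By (F3) and Example 2, $Q(G,\Sigma)$ therefore has a fractional vertex $x$. Choose $\omega$ so that $x$ is the unique minimizer of $\omega^Ty$ over $y\in Q$. Then $\omega>0$, since the recession cone is $\mathbb R^E_+$. Obtain $w$ by negating the entries of $\omega$ on $\Sigma$. By Theorem 2, the fractional point $\theta(x)$ is the unique optimum of (MET). □

## 5 Integrality of the covering polyhedron

We first describe a configuration that forces an odd-$K_5$ minor. In the next lemma, indices are taken modulo 3.

**Lemma 2** (after Schrijver [11]). *Let the nodes of a signed graph be partitioned into five parts $\{u\},\{v\},W_1,W_2,W_3$, so that an edge is negative exactly when its ends lie in different parts. Let $t_i\in W_i$ for $i=1,2,3$. Suppose that the seven edges $uv,ut_i,vt_i$ are present, and that for each $i$ there is a path $P_i$ from $t_i$ to $t_{i+1}$ with all its nodes in $W_i\cup W_{i+1}$. Then the signed graph has an odd-$K_5$ minor.*

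*Proof.* We use induction on the number of nodes. Keep only the seven edges and the edges of the three paths. Let $s_{i+1}$ be the second node of $P_i$.

Suppose first that some $s=s_{i+1}$ is not on $P_{i+1}$. If $s\in W_{i+1}$, then all edges at $s$ belong to $P_i$, so switching at $s$ and moving $s$ to $W_i$ preserves the hypotheses. We may therefore assume that $s\in W_i$. Contract the positive edge $t_is$ and apply induction.

Now suppose that $s_i$ lies on $P_i$ for every $i$. As it also lies on $P_{i-1}$, we have $s_i\in W_i$. If some $P_i$ is a single edge, then $s_i=t_i$, so $P_{i-1}$ is a single edge too. Then all three paths are single edges, and we have an odd-$K_5$.

Otherwise, $s_i$ and $s_{i+1}$ are inner nodes of $P_i$ for every $i$. Of each $P_i$, keep only the first edge $t_is_{i+1}$ and the subpath between $s_i$ and $s_{i+1}$. Switching at $\{u,v,t_1,t_2,t_3\}$ makes the three first edges positive and changes no other sign. Contract each $t_i$ into $s_{i+1}$. The hypotheses now hold with $s_1,s_2,s_3$ in place of $t_1,t_2,t_3$, and induction applies. □

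*Proof of Theorem 3.* Let $(G,\Sigma)$ be a counterexample with the least number $m$ of edges, and let $Q=Q(G,\Sigma)$. Deleting or contracting an edge gives an integral covering polyhedron. So $G$ has no loop, since a loop only contributes a factor $[0,\infty)$ or $[1,\infty)$ to $Q$. By (F3), every fractional vertex of $Q$ has all its coordinates positive.

Let $x$ be any fractional vertex. Since $x>0$, there are $m$ tight odd cycles with linearly independent incidence vectors. Let $\mathcal A$ be any such family, and let $A$ be the nonsingular matrix with these vectors as rows. Then

$$x\text{ is the only solution of }Ay=\mathbf 1.\tag{4}$$

Let $c_e$ be the number of cycles of $\mathcal A$ that contain $e$. We have $c_e<m$, since otherwise (4) gives $x=\chi^{\{e\}}$. Also $2\le|C|<m$ for $C\in\mathcal A$: if $C=E$, then $C$ is the only cycle, so $m=1$ and $C$ is a loop. In particular $m\ge3$.

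**Claim 1.** *If $C\in\mathcal A$ and $e\notin C$, then $|C|=c_e$.*

*Proof of claim.* The covering polyhedron of $G\setminus e$ is integral. So on $E\setminus\{e\}$ the vector $x$ dominates a convex combination, with positive coefficients, of integral points $y$ of that polyhedron. Extend these points by $y_e=0$. Tightness forces $y(C')=1$ for each of them and each $C'\in\mathcal A$ that avoids $e$. It also forces the combination to equal $x$ on $C$. As $x>0$, for each $f\in C$ one of these points, say $y^f$, is 1 on $f$ and 0 on $C\setminus\{f\}$.

The vectors $y^f-x$, $f\in C$, are linearly independent. Indeed, if $\sum_f\alpha_f(y^f-x)=0$, then coordinate $e$ gives $\sum_f\alpha_f=0$, and coordinate $f$ then gives $\alpha_f=0$. These vectors are orthogonal to the $m-c_e$ independent rows of $A$ that avoid $e$. Hence $|C|\le c_e$.

Summing over all pairs $(C,e)$ with $C\in\mathcal A$ and $e\notin C$, we get

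$$m=\sum_{(C,e)}\frac1{m-|C|}\le\sum_{(C,e)}\frac1{m-c_e}=m.$$

So equality holds in every term. ⋄

Let $r\ge2$ be the least number of edges in an odd cycle.

**Claim 2.** *All row and column sums of $A$ equal $r$, and $x=\frac1r\mathbf 1$.*

*Proof of claim.* We first show that any two cycles $C,C'\in\mathcal A$ have the same size. If they avoid a common edge, this follows from Claim 1. Otherwise $C\cup C'=E$. Take a third cycle $C''\in\mathcal A$. The set $T=C\triangle C'\triangle C''$ is odd and Eulerian, so

$$2\le x(C'')+x(T)=x(C)+x(C')-2x\big((C\cap C')\setminus C''\big).$$

As $x(C)=x(C')=1$ and $x>0$, we get $C\cap C'\subseteq C''$. The set $C\setminus C''$ is nonempty, and its edges are therefore avoided by both $C'$ and $C''$. Thus $|C'|=|C''|$, and by symmetry $|C|=|C''|$.

So all rows of $A$ have the same sum $k$. Every edge is avoided by some cycle of $\mathcal A$, so by Claim 1 all columns have sum $k$ as well. By (4), $x=\frac1k\mathbf 1$, and $x\in Q$ gives $k=r$. ⋄

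Claim 2 holds for every choice of $x$ and $\mathcal A$. Hence *$x$ is the only fractional vertex of $Q$*. Moreover, *$\mathcal A$ contains every tight odd cycle*: a further one could be exchanged for a member of $\mathcal A$ while preserving independence, and this would change a column sum. Write $\mathcal A=\{C_1,\dots,C_m\}$. Let $I$ and $J$ be the identity and all-ones matrices of order $m$.

**Claim 3.** *There are signatures $B_1,\dots,B_m$ and an even integer $d\ge2$ such that the matrix $M$ with columns $\chi^{B_1},\dots,\chi^{B_m}$ satisfies $AM=MA=J+dI$.*

*Proof of claim.* Exactly $m$ constraints of $Q$ are tight at $x$. So the points of $Q$ at which all $C_j$ with $j\ne i$ are tight form a one-dimensional face. This face is bounded, since $r\ge2$ implies that every edge lies on some such $C_j$. Its other end is a vertex different from $x$, and so is integral. By (F2), it is $\chi^{B_i}$ for a signature $B_i$.

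We have $|C_j\cap B_i|=1$ for $j\ne i$. By (4), $|C_i\cap B_i|=1+d_i$ with $0<d_i<r$, and $d_i$ is even because $B_i$ is a signature. Summing over all $j$ gives $r|B_i|=m+d_i$. Thus the $d_i$ are congruent modulo $r$, and so have a common value $d$. This proves $AM=J+dI$. By Claim 2, $A$ commutes with $J$, so $MA=A^{-1}(J+dI)A=J+dI$. ⋄

The $(e,f)$ entry of $MA$ counts the indices $i$ with $e\in B_i$ and $f\in C_i$. Fix an edge $e=uv$. There are $d+1\ge3$ indices with $e\in B_i\cap C_i$, and we may assume that $1,2,3$ are among them. For $f\neq e$, the $(e,f)$ and $(f,e)$ entries equal 1. Hence $f$ lies in at most one of $C_1,C_2,C_3$ and in at most one of $B_1,B_2,B_3$. Together with $AM=J+dI$, this gives

$$C_i\cap C_j=B_i\cap B_j=C_i\cap B_j=\{e\}\qquad\text{for distinct }i,j\in\{1,2,3\}.\tag{5}$$

From now on $\{i,j,k\}=\{1,2,3\}$. Let $R_i$ be the path $C_i\setminus\{e\}$ from $u$ to $v$.

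**Claim 4.** *The paths $R_i$ and $R_j$ have no common inner node.*

*Proof of claim.* Otherwise, exchange their portions after a common inner node, and add $e$ to each of the two resulting trails. This gives Eulerian sets $T,T'$, different from $C_i$ and $C_j$, with

$$\chi^T+\chi^{T'}=\chi^{C_i}+\chi^{C_j}.$$

Both meet the signature $B_k$ exactly in $e$, so both contain an odd cycle. Since $|T|+|T'|=2r$, both are odd cycles with $r$ edges. They are tight, and so belong to $\mathcal A$. The displayed equation now contradicts the nonsingularity of $A$. ⋄

Write $B_i=\Sigma\triangle\delta(U_i)$ with $u\notin U_i$. Let $V_i$ consist of the nodes that lie in $U_i$ and in neither of $U_j,U_k$, or in both of $U_j,U_k$ and not in $U_i$. Let $V_0=V\setminus(V_1\cup V_2\cup V_3)$. These four sets partition $V$, and $U_i\triangle U_j=V_i\cup V_j$. Therefore

$$B_i\triangle B_j=\delta(V_i\cup V_j).\tag{6}$$

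An edge joins two different sets among $V_0,\dots,V_3$ exactly when it lies in one of the three cuts (6). By (5), these are the edges of $B_1\cup B_2\cup B_3$ other than $e$. In particular $u,v\in V_0$, and the signature

$$\Sigma'=B_1\triangle B_2\triangle B_3=B_1\cup B_2\cup B_3$$

consists of $e$ and all edges between different sets among $V_0,\dots,V_3$.

The path $R_i$ avoids $B_j\triangle B_k$, so by (6) its nodes lie in $V_0\cup V_i$. It has $d\ge2$ edges in $B_i$, so it has an inner node in $V_i$.

**Claim 5.** *The induced subgraph $G[V_i\cup V_j]$ contains a path from $R_i$ to $R_j$.*

*Proof of claim.* Let $K$ be the node set of the components of $G[V_i\cup V_j]$ that meet $R_i$, and suppose that $K$ misses $R_j$. Consider the signature $B=B_i\triangle\delta(K)$. Since $\delta(K)\subseteq\delta(V_i\cup V_j)$, equation (6) gives $B\subseteq B_i\cup B_j$.

The sets $K$ and $V_i\cup V_j$ contain the same nodes of $C_i$, so (6) gives $B\cap C_i=B_j\cap C_i=\{e\}$. The set $K$ contains no node of $C_j$, so $B\cap C_j=B_i\cap C_j=\{e\}$. Every other cycle of $\mathcal A$ has at most two edges in $B_i\cup B_j$ and an odd number in $B$, hence exactly one in $B$. Thus $A\chi^B=\mathbf 1$, contrary to (4). ⋄

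It remains to apply Lemma 2. Let $H$ be the subgraph formed by $e$, the paths $R_1,R_2,R_3$, and $G[V_1\cup V_2\cup V_3]$. Let $W_i$ consist of $V_i$ and the inner nodes of $R_i$. By Claim 4, the sets $\{u\},\{v\},W_1,W_2,W_3$ partition the nodes of $H$. Use the signature

$$\Gamma=\Sigma'\triangle\delta(V_0\setminus\{u,v\}).$$

On $e$ and on $G[V_1\cup V_2\cup V_3]$, it agrees with $\Sigma'$. On $R_i$, the set $\Sigma'$ agrees with $\delta(V_0)$, so $\Gamma$ agrees with $\delta(\{u,v\})$. That is, the negative edges of $R_i$ are its first and last edges. Hence an edge of $H$ is negative exactly when its ends lie in different parts.

For each $i$, contract the positive edges of $R_i$, so that its inner nodes become one node $t_i\in W_i$ adjacent to $u$ and $v$. Claim 5 supplies the three paths required by Lemma 2. So $(G,\Sigma)$ has an odd-$K_5$ minor, a contradiction. □
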